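# Exact Conditions and Complexity of Synchronized Task Decomposition for Cooperative Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team can be designed one agent at a time if its task automaton is bisimilar to a parallel composition of local automata. Karimadini and Lin stated four conditions as necessary and sufficient for a deterministic task to split in this way into its natural projections for two agents. We show that these conditions are neither necessary nor sufficient. We then give exact conditions for deterministic tasks, natural projections and any number of agents. They can be checked in polynomial time when each event belongs to a bounded number of inclusion-maximal local event sets. Without such a bound the problem is PSPACE-complete. For two agents, we next allow nondeterministic tasks and arbitrary local automata. We give necessary and sufficient conditions in this setting and prove that deciding them is TOWER-complete, even for acyclic tasks over fixed event sets. In the worst case, the size of the smallest local automata is a tower of exponentials whose height is linear in the number of states of the task. A team of robots passing a payload illustrates the deterministic conditions.

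## I. Introduction

Top-down design of a multi-agent system starts from a task for the whole team and derives a subtask for each agent. If the parallel composition of the subtasks is bisimilar to the task, then controllers designed separately for the subtasks are correct when run together. The same requirement is used in cooperative reinforcement learning [3]. A designer therefore needs to know which tasks can be split, how hard this is to check, and how large the subtasks can be.

Karimadini and Lin [1] take the subtasks to be the natural projections of a deterministic task automaton. Their main theorem says that, for two agents, this works exactly when four conditions DC1–DC4 hold. A version for $n$ agents appears in [2]. We refer throughout to the arXiv versions of these papers. As shown below, both statements fail in both directions.

Related questions have been studied in concurrency theory. Morin [4] and Castellani, Mukund and Thiagarajan [5] treated decomposition up to isomorphism. The latter paper also handled bisimilarity when the local automata must be deterministic, and Heljanko and Ştefănescu [6] showed that problem to be PSPACE-complete. These results do not decide whether the natural projections work, since projections may be nondeterministic. The case of nondeterministic tasks and arbitrary local automata was left open in [5]. Ter Beek, Hennicker and Proença [7] give a sufficient condition in a related model. Klukas and Neary [8] obtain decompositions by renaming events and choosing the local event sets, whereas here the event sets are given.

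This paper has two groups of results.

1. **Deterministic tasks, natural projections, any number of agents.** Theorem 1 gives exact conditions. For a task with state set $Q$, they are checked by searches over at most $|Q|^{\kappa+1}$ tuples, where $\kappa$ is the largest number of inclusion-maximal local event sets that share an event. Theorem 2 shows that the problem is PSPACE-complete in general. It also shows that, for every pattern of event sharing with $\kappa\ge2$, a shortest violation can have length $\Omega(|Q|^\kappa)$.
2. **Arbitrary finite tasks, arbitrary local automata, two agents.** Theorem 3 gives exact conditions. Theorem 4, the main technical result, shows that the problem is TOWER-complete and that local automata of tower size can be unavoidable.

Several ideas are borrowed. The searches in Theorem 1 resemble the co-observability test of [9], and Theorem 2 reduces from automata intersection [10], as was done for co-observability in [11]. Theorem 3 rests on a lemma of Jančar, Kučera and Mayr [12]. For Theorem 4 we compare nested sets across two components, as Göller, Jung and Lohrey [13] do for products of modal logics, and we use the classical encoding of computations on tori [14]. The additional difficulty is that a formula may ignore most features of its model, whereas a task fixes the entire behavior of the composition. We overcome it with an equality test that hides the values being compared. Its use of permutations is similar in spirit to randomization in secure computation [15].

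Section II contains the definitions and counterexamples. Sections III and IV treat the two settings, Section V gives an example, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem formulation

**Definition 1 (Automaton).** An automaton $A=(Q,q_0,E,\to)$ has a set of states $Q$, an initial state $q_0$, a finite event set $E$ and transitions $q\xrightarrow{e}q'$. A state *enables* $e$ if it has an $e$-transition. The language of a state is the set of strings executable from it, and $L(A)$ is the language of $q_0$. A *task* $A_S$ is a finite automaton in which every state is reachable. If $A_S$ is deterministic, $\delta(s)$ denotes the state reached by $s\in L(A_S)$.

We write $0$ for a state without transitions, $e.q$ for a state whose only transition is an $e$-transition to $q$, and $q+q'$ for a state with the transitions of both $q$ and $q'$. Also, $[m]=\{1,\dots,m\}$.

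**Definition 2 (Bisimilarity).** A relation between states is a bisimulation if, for each related pair, every transition of either state is matched by a transition of the other with the same event and a related target. Bisimilarity $\cong$ is the largest bisimulation. The relation $\cong_0$ relates all states, and $q\cong_{k+1}q'$ means that the transitions of $q$ and $q'$ can be matched in this way with targets related by $\cong_k$. Automata are compared through their initial states.

**Definition 3 (Parallel composition).** Let $E=E_1\cup\dots\cup E_n$. Agent $i$ *owns* the events in $E_i$. An event is *private* if it has one owner and *common* otherwise. For automata $A_i$ over $E_i$, the states of $A_1\|\cdots\|A_n$ are tuples of local states, and the initial state is the tuple of initial states. In an $e$-transition, every owner of $e$ takes an $e$-transition and the other agents stay where they are.

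We use the standard fact that parallel composition preserves $\cong$ and each $\cong_k$.

**Definition 4 (Natural projection [1]).** The string $p_i(s)$ is obtained from $s$ by erasing the events outside $E_i$. Let $\sim_i$ be the least equivalence on $Q$ that relates the two ends of every transition whose event is outside $E_i$. The automaton $P_i(A_S)$ has the classes $[q]_i$ as states and starts in $[q_0]_i$. It has a transition $[q]_i\xrightarrow{e}[q']_i$ for each transition $q\xrightarrow{e}q'$ with $e\in E_i$.

**Definition 5 (Decomposability and realizability).** A task is *decomposable* if $A_S\cong P_1(A_S)\|\cdots\|P_n(A_S)$. It is *realizable* if $A_S\cong A_1\|\cdots\|A_n$ for some automata $A_i$ over $E_i$, finite or infinite.

Theorem 1 of [1] asserts that a deterministic task for two agents is decomposable exactly when the following hold for all states $q$, strings $s,s'$, and events $e_1\in E_1\setminus E_2$, $e_2\in E_2\setminus E_1$.

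- DC1: If $q$ enables $e_1$ and $e_2$, then $e_1e_2$ and $e_2e_1$ are executable from $q$.
- DC2: $e_1e_2s$ is executable from $q$ if and only if $e_2e_1s$ is.
- DC3: If $s\ne s'$ are executable from $q$ and have the same first common event, then every synchronized interleaving of $p_1(s)$ and $p_2(s')$ is executable from $q$.
- DC4: In each $P_i(A_S)$, any two successors of a state under the same event have the same language.

**Example 1 (The conditions are not sufficient).** Let $E_1=\{a,e_1\}$ and $E_2=\{a,e_2\}$, and take
$$q_0\xrightarrow{a}q_1\xrightarrow{a}q_2,\qquad q_0\xrightarrow{e_1}q_2,\qquad q_1\xrightarrow{e_2}q_2 .$$
DC1 and DC2 hold vacuously. The executable strings containing a common event are $a,aa,ae_2$ from $q_0$, and $a$ from $q_1$. Every interleaving in DC3 is a prefix of $aa$ or $ae_2$, so DC3 holds. The first projection merges $q_1$ with $q_2$, and the second merges $q_0$ with $q_2$. Both are deterministic, so DC4 holds. However, both projections can execute $aaa$, and the task cannot.

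The tree $e_1.0+a.(a.0+e_2.0)$ has the same language, also has deterministic projections, and is decomposable. Hence no replacement of DC1–DC3 by conditions on $L(A_S)$ alone can repair the statement.

**Example 2 (The conditions are not necessary).** Let $E_1=\{a,e_1\}$ and $E_2=\{a\}$, and take
$$q_0\xrightarrow{e_1}q_1\xrightarrow{e_1}q_2,\qquad q_1\xrightarrow{a}q_2,\qquad q_0\xrightarrow{a}q_3 .$$
In $P_2(A_S)$ the class $x=\{q_0,q_1,q_2\}$ has the $a$-successors $x$ and $\{q_3\}$. Only the first enables $a$, so DC4 fails. Yet $P_1(A_S)=A_S$, no string of the task contains $a$ twice, and agent 2 always permits the first $a$. The task is therefore decomposable.

Both examples also apply to Theorem 1 of [2] with $n=2$. They lead to the first problem.

**Problem 1.** Which deterministic tasks are decomposable for $n$ agents, and how hard is this to decide?

A task that is not decomposable may still be realizable.

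**Example 3.** Let $E_1=E_2=\{t,a,b\}$ and $A_S=t.a.0+t.b.0$. Both projections equal $A_S$, and their composition can deadlock after $t$. On the other hand, $A_S\,\|\,t.(a.0+b.0)\cong A_S$.

**Problem 2.** Which tasks, deterministic or not, are realizable by two agents? How hard is this to decide, and how large must the local automata be?

## III. Deterministic task decomposition for $n$ agents

In this section $A_S$ is deterministic. Let $X_i(s)$ be the set of states of $P_i(A_S)$ reached by $p_i(s)$. If $s\in L(A_S)$, this set contains $[\delta(s)]_i$ and so is nonempty.

**Lemma 1.** $A_S$ is decomposable if and only if, for every $s\in L(A_S)$, each tuple in $X_1(s)\times\dots\times X_n(s)$ enables the same events as $\delta(s)$.

*Proof.* Appendix A. ∎

An agent can be relied on to refuse an event only if every better informed agent also refuses it.

**Lemma 2.** Let $e\in E_i\subseteq E_j$. If no state of $X_i(s)$ enables $e$, then no state of $X_j(s)$ enables $e$.

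*Proof.* Appendix B. ∎

Choose one agent for each inclusion-maximal set among $E_1,\dots,E_n$. Let $G(e)$ be the set of chosen agents that own $e$. The *width* of the local event sets is $\kappa=\max_e|G(e)|$.

**Theorem 1.** A deterministic task is decomposable for $n$ agents if and only if the following hold for all $s\in L(A_S)$ and $e\in E$.

- PC1: If $se\in L(A_S)$, then for every owner $i$ of $e$, all states of $X_i(s)$ enable $e$.
- PC2: If $se\notin L(A_S)$, then for some $i\in G(e)$, no state of $X_i(s)$ enables $e$.

If a condition fails, it fails for some $s$ shorter than $|Q|^{\kappa+1}$. The conditions can be checked in time $|Q|^{\kappa+1}\cdot\mathrm{poly}(n,|E|,\log|Q|)$.

*Proof.* A tuple enables $e$ exactly when the components of all owners of $e$ do. The sets $X_i(s)$ are nonempty. Hence all tuples enable $e$ if and only if the conclusion of PC1 holds. Likewise, no tuple enables $e$ if and only if, for some owner $i$, no state of $X_i(s)$ enables $e$. By Lemma 2 this owner can be taken in $G(e)$. Lemma 1 now gives the equivalence.

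For a set $G$ of agents, consider the composition of $A_S$ with the projections $P_i(A_S)$, $i\in G$. Its reachable states are the tuples $(\delta(s),(x_i)_{i\in G})$ with $s\in L(A_S)$ and $x_i\in X_i(s)$. Each component has at most $|Q|$ states and, because $A_S$ is deterministic, at most $|Q|$ transitions per event. The composition thus has at most $|Q|^{|G|+1}$ states, and at most that many transitions per event. Violations of PC1 are found by a reachability search with $G=\{i\}$ for each $i$. Violations of PC2 are found with $G=G(e)$ for each $e$. Both bounds follow. ∎

When DC4 holds, a test on single states replaces DC1–DC3. It is the separation property familiar from decomposition up to isomorphism [4], [5].

- SC: If $q$ does not enable $e$, then $[q]_i$ does not enable $e$ for some owner $i$ of $e$.

**Corollary 1.** For any number of agents, a deterministic task satisfying DC4 is decomposable if and only if it satisfies SC.

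*Proof.* Under DC4, every $e$-successor of a state with language $L$ has language $\{u:eu\in L\}$. By induction, all states of $X_i(s)$ have the same language as $[\delta(s)]_i$. So PC1 holds, and by Lemma 2, PC2 is equivalent to SC. ∎

The dependence on $\kappa$ is present in every pattern of event sharing. A *copy* of an event is a new event with the same owners. Adding copies changes neither the groups of agents that synchronize nor the width.

**Lemma 3.** Suppose we are given local event sets of width $\kappa\ge2$ and complete deterministic finite acceptors $\mathcal D_1,\dots,\mathcal D_\kappa$ over one alphabet, with $m$ states in total. In polynomial time one can add copies of events and construct a deterministic task with $O(\kappa m)$ states that is decomposable if and only if no word is accepted by all $\mathcal D_i$. Every string violating PC1 or PC2 ends in such a word.

*Proof.* Appendix C. ∎

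**Theorem 2.**

(a) Decomposability of deterministic tasks is PSPACE-complete when the number of agents is part of the input. This holds even if every event is private or owned by all agents.

(b) Fix local event sets of width $\kappa\ge2$ and allow copies of events. There are arbitrarily large undecomposable deterministic tasks in which every string violating PC1 or PC2 has length $\Omega(|Q|^\kappa)$.

*Proof.* The searches in Theorem 1 run in nondeterministic polynomial space, so the problem is in PSPACE by Savitch's theorem. Deciding whether a list of deterministic acceptors has a common word is PSPACE-complete [10]. Lemma 3 with $E_i=\{e_0,e_i\}$ gives (a).

For (b), Bertrand's postulate gives distinct primes $m_1,\dots,m_\kappa$ between $k$ and $2^\kappa k$. Let $\mathcal D_i$ be the cycle accepting the unary words of length $-1$ modulo $m_i$. The task has $\Theta(k)$ states, and the shortest common word has length $m_1\cdots m_\kappa-1$. ∎

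**Remark 1.** PC1 says that no agent can enter a state in which it refuses a legal event. Its possible states need not be equivalent, which is the point missed by DC4. PC2 concerns all runs of the projections, including runs that are created by merging states and are not projections of strings of the task. These are the runs missed by DC3.

## IV. Nondeterministic task decomposition for two agents

Now let $n=2$, and let $A_S$ be any task, with $N$ states. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(p(k))$ on inputs of length $k$, for some elementary function $p$. Completeness refers to elementary many-one reductions [16].

The following known lemma reduces bisimilarity with $A_S$ to a condition of bounded depth.

**Lemma 4 ([12]).** An automaton is bisimilar to $A_S$ if and only if its initial state is related by $\cong_N$ to $q_0$ and each of its reachable states is related by $\cong_N$ to some state of $A_S$.

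*Proof.* Appendix D. ∎

Define sets of *types* by $\Theta_i^0=\{\emptyset\}$ and $\Theta_i^{k+1}=2^{E_i\times\Theta_i^k}$. Regard a type as a state over $E_i$, with $\theta\xrightarrow{e}\eta$ when $(e,\eta)\in\theta$. By induction, each state over $E_i$ is related by $\cong_k$ to exactly one member of $\Theta_i^k$. A *block* is a pair $(Y_1,Y_2)$ of possibly empty sets $Y_i\subseteq\Theta_i^N$.

**Theorem 3.** A task is realizable by two agents if and only if some family $\mathcal F$ of blocks satisfies the following.

- RC1: Some block of $\mathcal F$ has $\theta_1\in Y_1$ and $\theta_2\in Y_2$ with $\theta_1\|\theta_2\cong_Nq_0$.
- RC2: For every block of $\mathcal F$ and all $\theta_1\in Y_1$, $\theta_2\in Y_2$, some $q\in Q$ satisfies $\theta_1\|\theta_2\cong_Nq$.
- RC3: For every $\beta=(Y_1,Y_2)\in\mathcal F$ and $e\in E$ there is a block $\beta e=(Y_1',Y_2')\in\mathcal F$, equal to $\beta$ if $e$ is private, with this property: whenever $\theta\in Y_i$ and $\theta\xrightarrow{e}\eta$, some $\theta'\in Y_i'$ satisfies $\theta'\cong_{N-1}\eta$.

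This can be decided in time $\mathrm{tow}(O(N+|E|))$. A realizable task has local automata with at most $\mathrm{tow}(O(N+|E|))$ states.

*Proof.* **Sufficiency:** Fix the blocks $\beta e$. Let $A_i$ have the states $(\beta,\theta)$ with $\beta=(Y_1,Y_2)\in\mathcal F$ and $\theta\in Y_i$, and take the initial states from RC1. Put a transition $(\beta,\theta)\xrightarrow{e}(\beta e,\theta')$ between two such states whenever $\theta\xrightarrow{e}\eta$ for some $\eta\cong_{N-1}\theta'$. By RC3 and induction on $k\le N$, we have $(\beta,\theta)\cong_k\theta$. In every reachable state of $A_1\|A_2$ the two agents hold the same block. Hence RC1, RC2 and Lemma 4 give $A_1\|A_2\cong A_S$.

**Necessity:** Let $A_1\|A_2\cong A_S$. For a string $\sigma$ of common events, let $Y_i(\sigma)\subseteq\Theta_i^N$ consist of the types of those states of $A_i$ that are reached by a string whose common events spell $\sigma$. Any two such states, one for each agent, are jointly reachable, because their strings can be interleaved. So the blocks $(Y_1(\sigma),Y_2(\sigma))$ satisfy RC1 and RC2. For RC3, use the block of $\sigma e$ if $e$ is common and the block of $\sigma$ otherwise.

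Finally, $|\Theta_i^N|\le\mathrm{tow}(2N+|E|)$ by induction. The numbers of blocks and of families are larger by only a constant number of exponentials. ∎

These bounds look wasteful, but the tower cannot be avoided. The reason is that a small task can force the agents to compare values from a very large set without exposing them.

**Definition 6 (Equality test).** Two non-bisimilar states $\mathsf{eq},\mathsf{ne}$ of a finite acyclic automaton over $E$ form an *equality test of capacity $m$* if the following hold.

- ET1: There are states $x_1,\dots,x_m$ over $E_1$ and $y_1,\dots,y_m$ over $E_2$, each enabling only a fixed common event $t$, such that $x_u\|y_v\cong\mathsf{eq}$ for $u=v$ and $x_u\|y_v\cong\mathsf{ne}$ for $u\ne v$.
- ET2: Let $X,Y$ be any nonempty sets of states over $E_1,E_2$ such that each $x\|y$ is bisimilar to $\mathsf{eq}$ or $\mathsf{ne}$. Then values $\nu(x),\nu(y)$ can be assigned to these states so that $x\|y\cong\mathsf{eq}$ exactly when $\nu(x)=\nu(y)$.

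**Lemma 5.** There are fixed event sets $E_1,E_2$ such that, for each $\ell\ge1$, an equality test with $O(\ell)$ states and capacity $\mathrm{tow}(\ell)$ can be constructed in time polynomial in $\ell$.

*Proof.* Appendix E. ∎

The values will serve as addresses in a grid. Let $\Delta=\{-1,0,1\}^2$. Over the symbols $[L]$, a *picture* is a map $\mathbb Z^2\to[L]$, and a *torus* is a map $\mathbb Z_r\times\mathbb Z_s\to[L]$ with $r,s\ge3$. The *window* of such a map $\Pi$ at a cell $p$ is the map $d\mapsto\Pi(p+d)$ on $\Delta$.

**Lemma 6.** Let $W$ be a nonempty set of windows over $[L]$, and let $\ell\ge1$. In time polynomial in $L$ and $\ell$ one can construct an acyclic task $A(W,\ell)$ over the event sets of Lemma 5, with $O(\ell+L^9)$ states, such that:

(a) If $W$ is exactly the set of windows of a collection of tori with at most $\mathrm{tow}(\ell)/2$ cells in total, then $A(W,\ell)$ is realizable.

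(b) If $A_1\|A_2\cong A(W,\ell)$, then each $\omega\in W$ is the window at the origin of a picture whose windows all lie in $W$. Each of $A_1,A_2$ has at least as many states as this picture has distinct translates.

*Proof.* Appendix F. ∎

In the next lemma, $M$ is a deterministic Turing machine with one tape, infinite to the right. It never tries to move left from the first cell, and on every input it accepts or rejects after at least three steps.

**Lemma 7.** For each such $M$ there is a polynomial-time map from inputs $w$ to sets $W(w)$ of windows over $|w|+O(1)$ symbols, each with a distinguished member $\omega_0$, with the following properties. Let $T$ be the running time on $w$.

(a) If $M$ accepts $w$, then $W(w)$ is exactly the set of windows of a collection of tori with $O((T+|w|)^2)$ cells in total.

(b) If a picture has $\omega_0$ at the origin and all its windows in $W(w)$, then $M$ accepts $w$ and the picture has at least $T$ distinct translates.

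*Proof.* Appendix G. ∎

**Theorem 4.** Realizability of nondeterministic tasks by two agents is TOWER-complete, even for acyclic tasks over the fixed event sets of Lemma 5. Over these event sets, for each $k\ge1$ there is a realizable acyclic task with $O(k)$ states such that, in every realization, both local automata have at least $\mathrm{tow}(k)$ states.

*Proof.* Membership follows from Theorem 3. Any language in TOWER is decided by a machine $M$ as above in time $\mathrm{tow}(p(|w|))$, where $p$ is elementary and $p(k)\ge k$. Map $w$ to $A(W(w),p(|w|)+c)$, for a sufficiently large constant $c$. If $M$ accepts $w$, parts (a) of Lemmas 6 and 7 show that this task is realizable. If the task is realizable, parts (b) show that $M$ accepts $w$.

For the size bound, let $M$ read $k$ in binary, write $\mathrm{tow}(k)$ in unary, and accept. Its running time is at least $\mathrm{tow}(k)$ and at most polynomial in $\mathrm{tow}(k)$. For a suitable constant $c$, the task $A(W(w),k+c)$ is realizable and has $O(k+\log^9k)=O(k)$ states. Parts (b) of the two lemmas give the lower bound. ∎

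**Remark 2.** Over these event sets, the worst-case size of a smallest realization is thus $\mathrm{tow}(\Theta(N))$. Since TOWER strictly contains the elementary problems, no necessary and sufficient condition for two-agent realizability can be checked in elementary time. This needs no complexity-theoretic assumption.

## V. Example

Consider $n\ge3$ robots on a ring, with indices modulo $n$. Robot $i$ works on a payload (event $w_i$) and hands it to robot $i+1$ (event $h_i$). Thus $E_i=\{h_{i-1},w_i,h_i\}$, and the task is the cycle
$$s_i\xrightarrow{w_i}s_i'\xrightarrow{h_i}s_{i+1},$$
starting at $s_1$. The width is 2 for every $n$. Each event labels one transition, so all projections are deterministic and Corollary 1 applies. For robot $i$, the classes $\{s_i\}$ and $\{s_i'\}$ are singletons, and they are its only classes enabling $w_i$ and $h_i$, respectively. Hence SC holds and the task is decomposable.

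Now let robot 2 discard a faulty payload, by a new transition $s_2\xrightarrow{x}s_1$. If $x$ is private to robot 2, then $s_2\sim_1s_1$. The class $[s_2]_1$ enables $w_1$, so SC fails. If robot 1 also owns $x$, the singleton classes are restored, and robot 2 enables $x$ only in $\{s_2\}$. The extended task is then decomposable.

## VI. Conclusion

For deterministic tasks, PC1 and PC2 characterize decomposability by natural projections for any number of agents. The problem is polynomial for bounded width and PSPACE-complete in general. For two agents, RC1–RC3 characterize the finite tasks that can be split into arbitrary local automata. That problem is TOWER-complete, and the tower bound on the size of the local automata is tight up to a constant factor in its height. Realizability by three or more agents is not treated here.

## VII. Appendix

### A. Proof for Lemma 1

By induction on $s$, the states of the composition reached by $s$ are exactly the tuples in $X_1(s)\times\dots\times X_n(s)$. Suppose the composition is bisimilar to $A_S$. Since $A_S$ is deterministic, each such tuple is bisimilar to $\delta(s)$ and so enables the same events.

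Conversely, suppose the enabled events agree. Then the pairs $(z,\delta(s))$, with $s\in L(A_S)$ and $z$ reached by $s$, form a bisimulation containing the initial pair. ∎

### B. Proof for Lemma 2

Since $E_i\subseteq E_j$, the relation $\sim_j$ is contained in $\sim_i$. The map $[q]_j\mapsto[q]_i$ preserves transitions with events in $E_i$ and identifies the two ends of every other transition. It therefore maps $X_j(s)$ into $X_i(s)$, and it maps a state enabling $e$ to a state enabling $e$. ∎

### C. Proof for Lemma 3

**Construction.** Number the agents so that $G(e_0)=[\kappa]$ for some event $e_0$. Add as copies of $e_0$ the letters of the acceptors' alphabet $\Sigma$, two events $g,f$, and the events $r_v$ used below. For distinct $i,j\in[\kappa]$, the set $E_j\setminus E_i$ is nonempty by maximality. Add two copies $l_{ij},l'_{ij}$ of one of its events.

The *main states* are $h,u,h_1,\dots,h_\kappa$, the states of the acceptors, and a state $\bar d$ for each accepting state $d$. Keep the transitions of the acceptors and add
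$$h\xrightarrow{g}u,\qquad u\xrightarrow{\sigma}u\ \ (\sigma\in\Sigma),\qquad h_i\xrightarrow{g}d_i^0,\qquad \bar d\xrightarrow{f}\bar d,$$
where $d_i^0$ is the initial state of $\mathcal D_i$.

For each $i$, fix a listing $j_1,\dots,j_{\kappa-1}$ of $[\kappa]\setminus\{i\}$, and put $j_\kappa=j_1$ and $i^*=j_1$. An *$i$-link* between states $v_0$ and $v_\kappa$ consists of new states $v_1,\dots,v_{\kappa-1},w_1,\dots,w_\kappa$ and transitions
$$w_k\xrightarrow{l_{ij_k}}v_{k-1},\qquad w_k\xrightarrow{l'_{ij_k}}v_k\qquad(k\in[\kappa]).$$
Agent $i$ merges the two ends of this link, and no other agent in $[\kappa]$ does. Agent $i^*$ separates both ends from all new states of the link.

Insert an $i$-link between $h$ and $h_i$, and between $d$ and $\bar d$ for each accepting state $d$ of $\mathcal D_i$. Finally, add an initial state $q_0$ with a transition $q_0\xrightarrow{r_v}v$ to every other state $v$. The task is deterministic and has $O(\kappa m)$ states.

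**PC1 always holds.** An agent that does not own $e_0$ has a single class and never refuses a legal event. Let agent $k$ own $e_0$. It merges states only along links, and the links form a forest. Each of its classes contains at most one state with $\Sigma$-transitions and at most one state with an $f$-transition. The class of $q_0$ is a singleton, and so is each class enabling a link event owned by $k$. Hence $g$ is the only event on which $P_k(A_S)$ can be nondeterministic.

If $s\in L(A_S)$ does not contain $g$, it follows that $X_k(s)=\{[\delta(s)]_k\}$, and PC1 holds. Otherwise $s=s'g\omega$ with $\omega\in\Sigma^*$, and the legal next events are those of $\Sigma$. Every member of $X_k(s)$ is then the class of $u$ or of an acceptor state, so it enables all of $\Sigma$.

**When PC2 fails.** Suppose $q=\delta(s)$ does not enable $e$. An event labeling no transition is always refused. The events $r_v$ are refused by agent 1 whenever $s$ is nonempty. If $e$ is $l_{ij}$ or $l'_{ij}$, agent $j$ enables it only in singleton classes $\{w\}$ where $w$ enables it. Such a class lies in $X_j(s)$ only for $s=r_w$, so agent $j$ refuses $e$. It remains to consider $e\in\Sigma\cup\{g,f\}$.

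First suppose $s$ does not contain $g$.

- If $q$ is a new state of an $i$-link, then $[q]_{i^*}$ contains no main state and does not enable $e$.
- If $q\in\{h,h_1,\dots,h_\kappa\}$, then $e\ne g$, and no state connected to $q$ by links enables $e$.
- In all other cases, $[q]_k=\{q\}$ for some $k\in[\kappa]$.

Thus PC2 holds for such $s$.

Now let $s=s'g\omega$, so that $e\in\{g,f\}$. All agents in $[\kappa]$ refuse $g$. If $\delta(s')=h_i$, then $X_{i^*}(s)=\{\{q\}\}$, and agent $i^*$ refuses $f$. If $\delta(s')=h$, then for each $k\in[\kappa]$ the class $[h]_k$ contains $h_k$ and no other $h_i$. Hence $X_k(s)=\{[u]_k,[d]_k\}$, where $d$ is the state of $\mathcal D_k$ after $\omega$. One of these classes enables $f$ exactly when $d$ is accepting.

So PC2 fails exactly for $e=f$ and the strings $s'g\omega$ in which $\delta(s')=h$ and all acceptors accept $\omega$. Theorem 1 completes the proof. ∎

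### D. Proof for Lemma 4

Necessity is immediate. For sufficiency, note that the equivalences $\cong_k$ on $Q$ decrease with $k$ and are constant once two consecutive ones agree. Hence $\cong_{N-1}$ and $\cong_N$ agree on $Q$.

Consider the pairs $(z,q)$ with $z$ reachable and $z\cong_Nq$. A transition of either state can be matched so that the targets satisfy $z'\cong_{N-1}q'$. By assumption, $z'\cong_Nq''$ for some $q''\in Q$. Then $q'\cong_{N-1}q''$, so $q'\cong_Nq''$ and $z'\cong_Nq'$. These pairs therefore form a bisimulation. ∎

### E. Proof for Lemma 5

We use the following consequence of Definition 3. Suppose the states $x_i,y_j$ enable only common events. Let $\alpha_i$ be private events of agent 1 and $\beta_j$ private events of agent 2, not necessarily distinct. Then
$$\Big(\sum_i\alpha_i.x_i\Big)\Big\|\Big(\sum_j\beta_j.y_j\Big)\cong\sum_i\alpha_i.\Big(\sum_j\beta_j.(x_i\|y_j)\Big)+\sum_j\beta_j.\Big(\sum_i\alpha_i.(x_i\|y_j)\Big).\tag{1}$$

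**Event sets.** Let $C=\{c_1,\dots,c_9\}$, $C'=\{c_1',\dots,c_9'\}$ and $U=C\cup C'$. Put
$$V_u=\{c_u,c_u'\},\qquad\mathcal B=\{\{c_u,c_v'\}:u\ne v\}.$$
The common events are $t$ and those of $U$. Agent 1 has the private events $a$ and $a_i$ for $i\in[9]\cup\mathcal B$. Agent 2 has the private events $b$ and $b_j$ for $j\in[9]\cup\{C,C'\}$.

For families $\mathcal S,\mathcal T$ of subsets of $U$, write
$$\langle\mathcal S\rangle=\sum_{S\in\mathcal S}t.\Big(\sum_{e\in S}e.0\Big),\qquad\mathcal S\wedge\mathcal T=\{S\cap T:S\in\mathcal S,\ T\in\mathcal T\}.$$
Then $\langle\mathcal S\rangle\|\langle\mathcal T\rangle\cong\langle\mathcal S\wedge\mathcal T\rangle$. For any local state $x$, let $\mathrm{fam}(x)$ contain, for each $t$-successor of $x$, the set of events of $U$ that this successor enables. Since $t$ and the events of $U$ are common,
$$x\|y\cong\langle\mathcal R\rangle\quad\Longrightarrow\quad\mathrm{fam}(x)\wedge\mathrm{fam}(y)=\mathcal R.\tag{2}$$

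**A test of capacity 9: construction and ET1.** Let $\mathcal S_u$ consist of the subsets of $U$ that contain $V_u$ or a member of $\mathcal B$. Let $\mathcal T_v$ consist of those that contain $C$, $C'$ or $U\setminus V_v$. Write $\mathcal N(R)$ for the family of nonempty subsets of $R$.

The family $\mathcal S_u\wedge\mathcal T_v$ is closed under supersets, since $S\cap T\subseteq R$ implies $(S\cup R)\cap(T\cup R)=R$. It contains every singleton, as $B\cap C$ or $B\cap C'$ with $B\in\mathcal B$. Among the generating sets, the only pair that can be disjoint is $V_u$ and $U\setminus V_v$, and it is disjoint exactly when $u=v$. Thus $\mathcal S_u\wedge\mathcal T_v$ is $2^U$ if $u=v$, and $\mathcal N(U)$ otherwise.

For permutations $\pi,\sigma$ of $[9]$, define
$$x^\pi=\sum_{i\in[9]}a_i.\langle\mathcal S_{\pi(i)}\rangle+\sum_{B\in\mathcal B}a_B.\langle\{B\}\rangle,\qquad y^\sigma=\sum_{j\in[9]}b_j.\langle\mathcal T_{\sigma(j)}\rangle+\sum_{R\in\{C,C'\}}b_R.\langle\{R\}\rangle .$$
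Put $\rho=\sigma^{-1}\pi$. After one private event of each agent, $x^\pi\|y^\sigma$ is bisimilar to $\langle\mathcal R\rangle$, with $\mathcal R$ as follows.

| | $b_j$, $j\in[9]$ | $b_R$, $R\in\{C,C'\}$ |
|---|---|---|
| $a_i$, $i\in[9]$ | $2^U$ if $j=\rho(i)$, otherwise $\mathcal N(U)$ | $\mathcal N(R)$ |
| $a_B$, $B\in\mathcal B$ | $\mathcal N(B)$ | $\{B\cap R\}$ |

By (1), $x^\pi\|y^\sigma$ is bisimilar to a state $F_\rho$ that depends only on $\rho$. Different $\rho$ give non-bisimilar states. Define
$$\mathsf{eq}=\sum_{\rho(1)=1}t.F_\rho,\qquad\mathsf{ne}=\sum_{\rho(1)\ne1}t.F_\rho,\qquad x_u=\sum_{\pi(1)=u}t.x^\pi,\qquad y_v=\sum_{\sigma(1)=v}t.y^\sigma .$$
A permutation $\rho$ arises in $x_u\|y_v$ exactly when some $\sigma$ has $\sigma(1)=v$ and $\sigma(\rho(1))=u$. For $u=v$ this means $\rho(1)=1$, and for $u\ne v$ it means $\rho(1)\ne1$. This proves ET1.

**A test of capacity 9: ET2.** Let $X,Y$ be as in ET2. For each $x\in X$, choose a $t$-successor $\hat x$. For each index $i$, choose an $a_i$-successor of $\hat x$ and let $\mathcal X_i$ be its image under $\mathrm{fam}$. For each $y\in Y$, choose $\hat y$ and obtain families $\mathcal Y_j$ in the same way. These successors exist because every $x\|y$ is bisimilar to $\mathsf{eq}$ or $\mathsf{ne}$. For $i,j\in[9]$, put
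$$\phi_i(x)=\{u:V_u\in\mathcal X_i\},\qquad\psi_j(y)=\{u:\text{some member of }\mathcal Y_j\text{ is disjoint from }V_u\}.$$

Fix $x$ and $y$. Then $\hat x\|\hat y\cong F_\rho$ for some $\rho$, and $\rho(1)=1$ exactly when $x\|y\cong\mathsf{eq}$. By (2), the families $\mathcal X_i\wedge\mathcal Y_j$ are the entries of the table.

The entry $(1,1)$ contains $U$, so $U\in\mathcal X_1$ and $U\in\mathcal Y_1$. The entry $(B,1)$ now shows that all members of $\mathcal X_B$ are subsets of $B$. That entry contains $B$, so $B\in\mathcal X_B$. No entry $(B,j)$ contains $\emptyset$, so for $j\in[9]$ every member of $\mathcal Y_j$ meets every $B\in\mathcal B$. Symmetrically, for $i\in[9]$ every member of $\mathcal X_i$ meets both $C$ and $C'$.

Suppose $S\in\mathcal X_i$ and $T\in\mathcal Y_j$ are disjoint, with $i,j\in[9]$. Then $S$ meets $C$ and $C'$ but contains no member of $\mathcal B$. Hence $S=V_u$ for some $u$. It follows that
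$$\phi_i(x)\cap\psi_j(y)\ne\emptyset\iff\emptyset\in\mathcal X_i\wedge\mathcal Y_j\iff j=\rho(i).$$

Choose $u_i\in\phi_i(x)\cap\psi_{\rho(i)}(y)$ for each $i\in[9]$. By this equivalence, $u_{i'}$ lies in neither $\phi_i(x)$ nor $\psi_{\rho(i)}(y)$ when $i'\ne i$. The nine elements $u_i$ are therefore distinct and exhaust $[9]$. Hence $\phi_i(x)=\psi_{\rho(i)}(y)=\{u_i\}$. In particular, $\phi_1(x)=\psi_1(y)$ exactly when $\rho(1)=1$. The values $\nu(x)=\phi_1(x)$ and $\nu(y)=\psi_1(y)$ satisfy ET2.

**From capacity $2k+1$ to capacity $2^k$.** Given a test of capacity $2k+1$, with $k\ge1$, put
$$J=a.(b.\mathsf{eq}+b.\mathsf{ne})+b.(a.\mathsf{eq}+a.\mathsf{ne}),\qquad\mathsf{eq}'=t.J,\qquad\mathsf{ne}'=t.(J+a.b.\mathsf{ne}+b.a.\mathsf{ne}).$$
This adds eight states, and $\mathsf{eq}'\not\cong\mathsf{ne}'$.

For ET1, index the old local states by $\{*\}\cup([k]\times\{0,1\})$. For $w\in\{0,1\}^k$, let $I_w=\{*\}\cup\{(i,w_i):i\in[k]\}$, and put
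$$x_w'=t.\sum_{u\in I_w}a.x_u,\qquad y_w'=t.\sum_{v\in I_w}b.y_v .$$
The sets $I_w$ have at least two elements, any two of them meet, and none contains another. So (1) gives ET1.

For ET2, choose $t$-successors $\hat x,\hat y$ of all $x\in X$ and $y\in Y$. Any $a$-successor of any $\hat x$, composed with any $b$-successor of any $\hat y$, is bisimilar to $\mathsf{eq}$ or $\mathsf{ne}$. The old test assigns values $\nu$ to all these successors. Let $\nu'(x)$ be the set of values of the $a$-successors of $\hat x$, and let $\nu'(y)$ be the set of values of the $b$-successors of $\hat y$.

If $x\|y\cong\mathsf{eq}'$, each successor on either side has a partner of equal value, so $\nu'(x)=\nu'(y)$. If $x\|y\cong\mathsf{ne}'$, the summand $a.b.\mathsf{ne}$ yields a value in $\nu'(x)\setminus\nu'(y)$.

**Iteration.** The first test has capacity $9=4\,\mathrm{tow}(0)+5$. One step turns capacity $4\,\mathrm{tow}(j)+5$ into $4\,\mathrm{tow}(j+1)^2\ge4\,\mathrm{tow}(j+1)+5$. A test also has every smaller capacity, so $\ell$ steps suffice. ∎

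### F. Proof for Lemma 6

**Construction.** Take the test of Lemma 5. Let $K=\{0,1\}^2$, identified with four of the indices in $[9]$. Write $a^\lambda.0$ for a chain of $\lambda$ events $a$.

For $\lambda,\mu\in[L]$ and $d\in\Delta\cup\{\infty\}$, define $H(\lambda,\mu,d)$ as follows. Compose the trees $a^\lambda.0+\sum_{k\in K}a_k.0$ and $b^\mu.0+\sum_{k\in K}b_k.0$, keeping their leaves distinct. Replace the state reached by $a_kb_{k'}$ with $\mathsf{eq}$ if $k-k'=d$, and with $\mathsf{ne}$ otherwise. Different triples give non-bisimilar states.

Let $\Lambda$ be the set of central symbols of the windows in $W$. For $\omega\in W$, put
$$R_\omega=\sum_{d\in\Delta}b.t.H(\omega(0),\omega(d),d)+\sum_{\mu\in\Lambda}b.t.H(\omega(0),\mu,\infty),$$
$$R'_\omega=\sum_{d\in\Delta}a.t.H(\omega(d),\omega(0),-d)+\sum_{\lambda\in\Lambda}a.t.H(\lambda,\omega(0),\infty).$$
The initial state of $A(W,\ell)$ is $\sum_{\omega\in W}(a.R_\omega+b.R'_\omega)$. All parts share one copy of the test. Since $|W|\le L^9$, the size bound holds.

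**Part (a).** Take two copies of each torus, and use their cells to index the local states in ET1. For a cell $p$ with symbol $\lambda_p$, let
$$\hat x_p=a^{\lambda_p}.0+\sum_{k\in K}a_k.x_{p+k},\qquad\hat y_p=b^{\lambda_p}.0+\sum_{k\in K}b_k.y_{p+k}.$$
Then $\hat x_p\|\hat y_{p'}\cong H(\lambda_p,\lambda_{p'},d)$. Here $d$ is the unique member of $\Delta$ with $p'=p+d$ in the same torus, and $d=\infty$ if there is none.

Put $A_1=\sum_pa.t.\hat x_p$ and $A_2=\sum_pb.t.\hat y_p$. Because of the doubling, each symbol of $\Lambda$ occurs outside the torus of any given cell. By (1), choosing a cell with window $\omega$ thus leads to a state bisimilar to $R_\omega$ if agent 1 moves first, and to $R'_\omega$ if agent 2 does. The windows that occur are exactly those of $W$, so $A_1\|A_2\cong A(W,\ell)$.

**Part (b).** Let $x$ range over the $a$-successors of the initial state of $A_1$, and $y$ over the $b$-successors of the initial state of $A_2$. Each $x\|y$ is bisimilar to some $t.H(\lambda,\mu,d)$.

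Choose a $t$-successor $\hat x$ of $x$, and an $a_k$-successor $x^k$ of $\hat x$ for each $k\in K$. Let $\lambda(x)$ be the length of the longest string of $a$'s executable from $\hat x$. Define $\hat y$, $y^k$ and $\lambda(y)$ likewise, using $b_k$ and $b$. ET2 assigns values $\nu$ to all $x^k$ and $y^k$. Put $z(x)=(\nu(x^k))_{k\in K}$ and $z(y)=(\nu(y^k))_{k\in K}$.

For each pair $x,y$ there is then a unique $d=d(x,y)$ with $x\|y\cong t.H(\lambda(x),\lambda(y),d)$, and
$$z(x)_k=z(y)_{k'}\iff k-k'=d(x,y).\tag{3}$$

The composition of $x$ with the initial state of $A_2$ is bisimilar to $R_{\omega_x}$ for some $\omega_x\in W$. Thus $\lambda(x)=\omega_x(0)$. For each $d\in\Delta$, some $y$ has $d(x,y)=d$, and every such $y$ has $\lambda(y)=\omega_x(d)$. Every member of $W$ occurs as some $\omega_x$, since all $a$-transitions of the initial state must be matched. Symmetrically, each $y$ has some $x$ with $d(x,y)=0$.

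Taking $d=0$ shows that the tuples $z(x)$ and the tuples $z(y)$ form the same set $Z$, and that $\lambda$ is a well-defined function on $Z$. By (3), two members of $Z$ that agree in one coordinate are equal. So for $z\in Z$ and $d\in\Delta$ there is exactly one $z^d\in Z$ with $(z^d)_{k'}=z_k$ whenever $k-k'=d$. We have $(z^d)^{-d}=z$. Moreover,
$$(z^{k-k'})^{k'}=z^k\qquad(k,k'\in K),\tag{4}$$
because both sides have $z_k$ in coordinate $(0,0)$.

With $k=(1,1)$, identity (4) shows that the permutations $z\mapsto z^{(1,0)}$ and $z\mapsto z^{(0,1)}$ commute and have product $z\mapsto z^{(1,1)}$. They define an action $(z,p)\mapsto z+p$ of $\mathbb Z^2$ on $Z$, with $z+k=z^k$ for $k\in K$. By (4) again, $z+d=z^d$ for all $d\in\Delta$.

Choose $x_0$ with $\omega_{x_0}=\omega$, and consider the picture $p\mapsto\lambda(z(x_0)+p)$. Its window at $p$ is $\omega_x$ for any $x$ with $z(x)=z(x_0)+p$. It has at most $|Z|$ distinct translates. Finally, $|Z|$ is at most the number of states $x$ and at most the number of states $y$. ∎

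### G. Proof for Lemma 7

**Construction.** Write a configuration as a string of tape symbols, in which the scanned cell carries a *head symbol* that also records the control state. Let $\#$ be a border symbol and $\bot$ a separator. Each symbol of the next configuration is a fixed function $\Phi$ of the symbol in the same position and its two neighbors. The function $\Phi$ leaves $\#$ unchanged.

For an accepted input $w$, the *plain torus* has columns $0,\dots,T+|w|+10$ and rows $-2,\dots,T$. Rows $-2$ and $-1$ consist of $\bot$. Row $j\ge0$ consists of $\#$ followed by the configuration at time $j$, padded with blanks. The *tagged torus* differs only in that the symbol in column $i$ of row 0 carries the tag $\min(i,|w|+2)$.

Let $W_0$ be the set of windows occurring in the plain tori of all accepted inputs. This is a finite set depending only on $M$, so it can be built into the reduction as a constant. Fix finitely many plain tori that together contain all its windows.

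Let $W_1(w)$ be the set of windows centered in rows $-1,0,1$ of the tagged construction. These involve only rows $-2,\dots,2$, and the set is the same for every width of at least $|w|+11$. It is therefore defined for every $w$, accepted or not, and is computed by simulating two steps. Put $W(w)=W_0\cup W_1(w)$, and let $\omega_0$ be the window centered at the $\#$ of row 0.

**Part (a).** Take the tagged torus of $w$ together with the fixed plain tori. The windows of the tagged torus that meet row 0 form $W_1(w)$, and its other windows lie in $W_0$.

**Part (b).** The following properties hold within every window of $W(w)$, and hence throughout the picture. Tags are ignored in them.

1. The horizontal neighbors of $\bot$ are $\bot$.
2. No head symbol is rejecting, and none has $\#$ as its right neighbor.
3. The symbol above a non-halting head symbol is not $\bot$.
4. If neither a symbol nor the symbol above it is $\bot$, the upper one is given by $\Phi$.

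The tags force row 0, read from the origin, to consist of $\#$ and the initial configuration, followed by blanks up to the next $\#$ if there is one. Consider the finite or infinite strip of columns so delimited.

Suppose row $j<T$ of the strip holds the configuration at time $j$, including its head. By properties 3 and 1, row $j+1$ contains no $\bot$. By properties 4 and 2, it holds the next configuration, with the same borders and with the head still inside the strip. By induction, row $T$ holds the halting configuration, which is accepting by property 2.

A deterministic machine that halts never repeats a configuration. Rows $0,\dots,T$ of the strip are therefore distinct, and so are the corresponding vertical translates of the picture. ∎
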